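# Approximation thresholds and accuracy exponents for risk-sensitive control of Markov and semi-Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We classify long-run risk criteria by the cost of optimizing them over deterministic stationary policies, in finite Markov and semi-Markov decision processes with regular chains. For every fixed continuous criterion of the long-run outcome distribution, the threshold for polynomial-time additive approximation equals its defect of quasi-convexity. Any larger fixed error is attainable, and any smaller one is NP-hard. Suppose next that the defect is zero and the criterion is a Lipschitz semi-algebraic function of finitely many long-run averages. The cost is then determined by the largest number $k$ of directions in which its level sets curve. If $k=0$, an optimal policy can be computed in polynomial time. If $k\ge1$, that is NP-hard, but $O(\varepsilon^{-k/2}\log(1/\varepsilon))$ risk-neutral problems yield an $\varepsilon$-optimal policy. Under the Strong Exponential Time Hypothesis, the exponent $k/2$ is optimal for each such criterion, even on rapidly mixing models.

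**Keywords:** risk-sensitive, semi-Markov control, dynamic programming, quasi-convexity, computational complexity.

## 1. INTRODUCTION

Long-run risk in a Markov decision process (MDP) or semi-Markov decision process (SMDP) has been measured by the variance of the reward [8, 21], its semi-variance about the mean [14], and its semi-variance below a fixed target [10]. Gosavi [10] argues for the last of these partly on computational grounds. Its penalty can be absorbed into the one-step reward, so dynamic programming (DP) returns an optimal deterministic policy, whereas variance leads to a quadratic program. This raises a general question: which risk criteria can be optimized about as cheaply as the average reward, and what exactly do the others cost?

Three lines of earlier work bear on this question.

(i) Some results treat one formulation at a time. For steady-state variance there are NP membership and approximation results [5], and a finite global algorithm [21]. NP-hardness is known for the variance of a finite-horizon total [15] and for deterministic policies under constraints [7].

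(ii) Marthe, Garivier and Vernade [16] identify the functionals of a finite-horizon return that a Bellman recursion can optimize. This does not exclude other algorithms.

(iii) Over general polytopes, quadratic programs with $k\ge1$ eigenvalues of the wrong sign are NP-hard [17] and can be approximated with $O(\varepsilon^{-k/2})$ convex programs [20]. Schemes for more general objectives have an exponent that grows with the number of linear forms involved [6, 11]. See [4] for dichotomies with arbitrarily many nonlinear constraints. Hardness over general polytopes does not carry over automatically to MDPs.

We answer the question for deterministic stationary policies, the class used in [10], through two invariants of the criterion. The *defect* $\Delta$ is the most by which a mixture can outscore all of its components. For every continuous criterion, it is the exact threshold of polynomial-time approximation unless P = NP (Theorem 1). The *index* $k$ counts curved directions of the level sets. For Lipschitz semi-algebraic criteria with $\Delta=0$, the accuracy exponent is at most $k/2$, however many averages are involved (Theorem 2). It is exactly $k/2$ under the Strong Exponential Time Hypothesis (SETH) (Theorem 3). We also obtain a converse to [10]. Unless P = NP, a semi-algebraic criterion can be optimized exactly in polynomial time only if comparing the optimal score with a generic level reduces to boundedly many ordinary Bellman equations (Corollary 1).

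The main construction makes the attainable region of a polynomial-size MDP follow a given curved level set to exponentially small error, and cross it only if a given Boolean formula is satisfiable. It uses repeated folding, an idea familiar from [2, 22]. The matching algorithm rests on the Yomdin–Gromov lemma [18].

Section 2 gives the definitions and main theorems. Section 3 contains the algorithms and Section 4 the lower bounds. Examples follow in Section 5 and conclusions in Section 6. Three lemmas for the main construction are proved in the Appendix.

## 2. DEFECT AND INDEX

Let $\mathscr S$ be a finite set of states, $\mathscr A(i)$ the finite set of actions in state $i$, and $p(i,a,j)$ rational transition probabilities. Each transition produces a possibly random *outcome*, which lists its reward, its duration and any other quantities of interest. Action $a$ in state $i$ is summarized by a point $g(i,a)$ of a fixed compact convex set $D$. We allow two settings.

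(A) $D\subset\mathbb R^d$ is a rational polytope with nonempty interior. The rational vector $g(i,a)$ lists the expectations of $d$ functions of the outcome.

(B) $D$ is the set of probability laws on a fixed rational box of outcomes, with the weak topology. The point $g(i,a)$ is the law of the outcome, with finitely many rational atoms and rational weights.

Policies are stationary, and deterministic unless we say otherwise. The chain of every policy $\mu$ is assumed regular, with stationary distribution $\Pi_\mu$.

**Definition 1.** A *criterion* is a continuous function $F:D\to\mathbb R$. The *score* of $\mu$ is

$$\phi_\mu=F(z_\mu),\qquad z_\mu=\sum_{i\in\mathscr S}\Pi_\mu(i)\,g(i,\mu(i)).$$

We put $\phi^*=\max_\mu\phi_\mu$ and call $\mu$ *$\varepsilon$-optimal* if $\phi_\mu\ge\phi^*-\varepsilon$. A criterion in setting (A) is *semi-algebraic* if its graph is a finite Boolean combination of polynomial inequalities with rational coefficients.

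Averages per unit time are ratios of coordinates of $z_\mu$, so SMDPs are included. In [10], $g$ lists the expected reward, semi-variance and duration, and $F(z)=(z_1-\theta z_2)/z_3$.

The criterion is fixed, and constants may depend on it. The input is the model, of bit length $L$. For an affine function $\ell$, the *risk-neutral problem* is to maximize $\ell(z_\mu)$. Its value is the gain $\rho$ in the Bellman equation

$$\rho+J(i)=\max_{a\in\mathscr A(i)}\Big[\ell(g(i,a))+\sum_j p(i,a,j)J(j)\Big],\tag{1}$$

and linear programming finds a maximizing policy in polynomial time. Randomized policies attain exactly the convex hull $K$ of the points $z_\mu$. This is a linear image of the polytope of state-action frequencies [19].

**Definition 2.** The *defect* of $F$ is

$$\Delta=\sup\Big\{F\Big(\sum_j w_ja_j\Big)-\max_jF(a_j)\Big\},$$

taken over all finite convex combinations of points $a_j\in D$.

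Thus $\Delta=0$ exactly when $F$ is quasi-convex, that is, when every set $C_c=\{z\in D:F(z)\le c\}$ is convex. In that case randomization does not improve $\phi^*$.

**Definition 3.** Let $F$ be semi-algebraic. An interior point $z$ of $D$ is *regular* if $F$ is $C^2$ near $z$ and $\nabla F(z)\ne0$. Its *index* is the number of positive eigenvalues of the Hessian restricted to $\nabla F(z)^\perp$. The index $k$ of $F$ is the largest index of a regular point, or $0$ if there is none.

As in [10], the one-step *delta coefficient* of a model is

$$1-\min_{(i,a),(i',a')}\sum_j\min\{p(i,a,j),p(i',a',j)\}.$$

It bounds the factor by which relative value iteration contracts the span. SETH [13] asserts that no $\delta>0$ allows satisfiability of CNF formulas of every fixed clause width, in $v$ variables, to be decided in time $O(2^{(1-\delta)v})$.

**Theorem 1:** Let $F$ be any criterion, in either setting, and fix $\varepsilon>0$.

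(a) A $(\Delta+\varepsilon)$-optimal policy can be found in polynomial time.

(b) If $\varepsilon\le\Delta$, finding a $(\Delta-\varepsilon)$-optimal policy is NP-hard.

**Theorem 2:** Let $F$ be semi-algebraic, with $\Delta=0$ and index $k$.

(a) If $k=0$, an optimal policy can be found in polynomial time.

(b) If $F$ is Lipschitz and $0<\varepsilon<1/2$, an $\varepsilon$-optimal policy can be found by solving $O(\varepsilon^{-k/2}\log(1/\varepsilon))$ risk-neutral problems. The total time is $\varepsilon^{-k/2}(L+\log(1/\varepsilon))^{O(1)}$.

**Theorem 3:** Let $F$ be semi-algebraic with index $k\ge1$, and fix $\alpha\in(0,1)$. Consider only models with positive transition probabilities and delta coefficient at most $\alpha$.

(a) Finding an optimal policy is NP-hard.

(b) Under SETH, there is no $\delta>0$ for which an $\varepsilon$-optimal policy can be found in time $L^{O(1)}\varepsilon^{-k/2+\delta}$. The same holds for optimization over randomized policies.

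**Corollary 1:** Assume P $\ne$ NP, and let $F$ be semi-algebraic. An optimal policy can be found in polynomial time if and only if there is an integer $M$ such that, for all but finitely many $c$, the set $C_c$ is cut out of $D$ by at most $M$ affine inequalities $\ell\le0$. For such $c$, we have $\phi^*\le c$ exactly when each corresponding equation (1) has gain at most zero.

The criterion of [10] has $M=1$ and $\ell(z)=z_1-\theta z_2-cz_3$.

We use the following standard facts [1, 3].

- A semi-algebraic function is analytic off a closed semi-algebraic set of lower dimension, and it has finitely many critical values.
- A continuous semi-algebraic function on a compact set is Hölder.
- A point can be chosen from each nonempty member of a semi-algebraic family by a semi-algebraic function of the parameter.
- The value of a fixed semi-algebraic function at a rational point is an algebraic number of bounded degree and polynomial bit length. It can be approximated in time polynomial in the input length and the number of digits requested.

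We also use the uniform Yomdin–Gromov lemma [18, Section 5]. Let $\Lambda_c$ be a uniformly bounded semi-algebraic family of sets of dimension at most $k$. Then each $\Lambda_c$ is the union of the images of a bounded number of $C^2$ maps on $(0,1)^k$. These maps have uniformly bounded first and second derivatives, and are semi-algebraic jointly in $c$ and their argument.

## 3. DP ALGORITHMS

**Arbitrary criteria:** A fixed list of risk-neutral problems suffices to approach the threshold.

**Proof of Theorem 1(a):** In setting (A), choose $\eta>0$ so that $F$ varies by at most $\varepsilon/2$ over distances up to $\eta$. Fix a finite set of rational vectors $u$ that comes within $\eta/\operatorname{diam}D$ of every unit vector. For each $u$, let $a_u$ be the point $z_\mu$ of a policy maximizing $u\cdot z_\mu$.

Take $z\in K$, a unit vector $e$, and the vector $u$ nearest to $e$. Then

$$e\cdot(z-a_u)\le(e-u)\cdot(z-a_u)\le\eta.$$

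Hence $z$ is within $\eta$ of the convex hull of the $a_u$, and $F(z)\le\max_uF(a_u)+\Delta+\varepsilon/2$. We return the best of these policies according to a finite table that gives $F$ to within $\varepsilon/4$.

In setting (B), round outcomes to a finite rational grid. By uniform continuity, a fine grid changes $F$ by at most $\varepsilon$. Rounding commutes with mixing, and on laws supported by the grid, $F$ is a criterion of type (A) with defect at most $\Delta$. The total error is at most $\Delta+3\varepsilon$, and we rescale $\varepsilon$. □

**Criteria without defect:** Let $F$ be semi-algebraic with $\Delta=0$. Call a level $c$ *exceptional* if it is $\min F$, $\max F$ or a critical value, or if the points of $F^{-1}(c)$ near which $F$ is not $C^2$ form a set of dimension $d-1$. There are finitely many exceptional levels.

The next lemma shows that $k$ auxiliary targets always suffice. For variance, the single target is the pseudo mean of [21].

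**Lemma 1:** Let $c\in(\min F,\max F)$ be rational and not exceptional, and let $\eta\in(0,\operatorname{diam}D]$ be rational. There is a set $\mathscr T_c$ of $O(\eta^{-k/2})$ rational affine functions, with a constant independent of $c$, such that:

(i) every $\ell\in\mathscr T_c$ is nonpositive on $C_c$;

(ii) if $z\in D$ has distance at least $\eta$ from $C_c$, then $\ell(z)>0$ for some $\ell\in\mathscr T_c$.

Each function can be computed in time polynomial in the bit lengths of $c$ and $\eta$.

**Proof:** The convex set $C_c$ has nonempty interior. Choose, semi-algebraically in $c$, points $v_0,\dots,v_d\in C_c$ that span a simplex of maximal volume, and let $b$ be its barycenter. By maximality, every point of $C_c$ has barycentric coordinates in $[-1,1]$. We identify an affine function with its vector of values at $v_0,\dots,v_d$. This keeps the estimates uniform when $C_c$ is thin.

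For a regular point $y$ with $F(y)=c$, let $\ell_y$ be the affine function that vanishes on the tangent hyperplane at $y$ and has $\ell_y(b)=-1$. By convexity, $\ell_y\le0$ on $C_c$. The set $\Lambda_c$ of these functions therefore lies in $[-d-1,0]^{d+1}$.

Along the level set, the rank of $y\mapsto\ell_y$ equals that of the unit normal map, which is the rank of the Hessian on the tangent space. Quasi-convexity makes this form positive semidefinite, so its rank is at most $k$. Hence $\dim\Lambda_c\le k$.

Apply the Yomdin–Gromov lemma, and evaluate each map on a rational grid of mesh at most $\delta$ spanning $[\delta^2,1-\delta^2]^k$. This gives $O(\delta^{-k})$ *grid functions* in $\Lambda_c$. Moving a parameter into the smaller cube changes its image by $O(\delta^2)$, and multilinear interpolation has error $O(\delta^2)$. So every member of $\Lambda_c$ is within $O(\delta^2)$ of a convex combination of grid functions.

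Let $z$ be as in (ii), and put $s=\eta/\operatorname{diam}D$. The segment from $b$ to $z$ leaves $C_c$ at an interior point $y$ of $D$. It also contains

$$z'=b+(1+s)(y-b),$$

whose barycentric coordinates lie in $[-3,3]$. Since $c$ is not exceptional, there are regular points $y_j\in\partial C_c$ tending to $y$. Now $\ell_{y_j}(b+(1+s)(y_j-b))=s$, and $\Lambda_c$ is bounded, so $\ell_{y_j}(z')\to s$.

If $\delta$ is a sufficiently small constant multiple of $\sqrt s$, some grid function thus has $\ell(z')\ge s/2$. Because $\ell(b)=-1$ and $z'\in[b,z]$, it also has $\ell(z)\ge s/2$.

Finally, replace each grid function $\ell$ by a rational affine function lying between $\ell-s/4$ and $\ell$ on $D$. This takes polynomial time, since the coefficients of $\ell$ are fixed semi-algebraic functions of $c$ and the grid point. □

**Steps in target search:**

Step 1: Choose $\eta$ so that $F$ varies by at most $\varepsilon$ over distances up to $\eta$. Store any policy, and take rationals $c_-<\min F$ and $c_+>\max F$.

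Step 2: Choose a non-exceptional rational $c$, with $O(\log(1/\varepsilon))$ bits, in the middle third of $[c_-,c_+]$. If $c<\min F$, set $c_-=c$ and go to Step 4. If $c>\max F$, set $c_+=c$ and go to Step 4.

Step 3: Solve (1) for each $\ell\in\mathscr T_c$. If some gain is positive, store its policy and set $c_-=c$. Otherwise set $c_+=c$.

Step 4: If $c_+-c_-\le\varepsilon$, return the stored policy. Otherwise go to Step 2.

**Proof of Theorem 2:** By Lemma 1(i), the stored policy always has score above $c_-$. By Lemma 1(ii), we always have $\phi^*\le c_++\varepsilon$. The algorithm therefore returns a $2\varepsilon$-optimal policy after $O(\log(1/\varepsilon))$ rounds. For Lipschitz $F$ we can take $\eta$ proportional to $\varepsilon$, which proves (b).

For (a), the Hölder property allows $\log(1/\eta)=O(\log(1/\varepsilon))$, and $\mathscr T_c$ has bounded size. The time is polynomial in $L$ and $\log(1/\varepsilon)$. Each $z_\mu$ is rational with $L^{O(1)}$ bits, so a difference of two scores is an algebraic number of bounded degree and polynomial bit length. If nonzero, it is at least $2^{-L^{O(1)}}$ in absolute value. Taking $2\varepsilon$ below this bound gives an optimal policy. □

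**Randomized policies:** The exponent $k/2$ can also be attained without quasi-convexity, if the index is constant and randomization is allowed. The argument adapts the grid method of [20].

**Theorem 4:** Suppose that $F$ extends to a $C^2$ semi-algebraic function on a neighborhood of $D$, with nonzero gradient and index exactly $k$ at every point there. Then a randomized policy within $\varepsilon$ of the best randomized policy can be found in time $\varepsilon^{-k/2}(L+\log(1/\varepsilon))^{O(1)}$.

**Proof:** Near any point of $D$, choose rational coordinates $(x,w,y)\in\mathbb R^k\times\mathbb R^{d-k-1}\times\mathbb R$ such that $\partial F/\partial y>0$, the level sets are graphs $y+f_c(x,w)=0$, and $\partial_x^2f_c$ is positive definite. The Hessian of $f_c$ has exactly $k$ positive eigenvalues, so the Schur complement of its $x$ block is negative semidefinite. This complement is the Hessian in $w$ of

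$$\hat f_c(\lambda,w)=\min_x\{f_c(x,w)-\lambda\cdot x\},$$

where the minimum is local.

On a small box, and for $c$ in a small interval containing the values of $F$ there, it follows that

$$y+f_c(x,w)=\max_\lambda\{y+\lambda\cdot x+\hat f_c(\lambda,w)\}.$$

The maximizer is interior to a fixed ball, and the expression in braces is $C^2$ in $\lambda$ and concave in $(x,w,y)$. Restricting $\lambda$ to a grid of mesh $\sqrt\varepsilon$ loses $O(\varepsilon)$.

For each grid point, maximize over the part of $K$ in the box by the ellipsoid method [12]. The functions $F-c$ and $y+f_c$ have the same sign and comparable size. We therefore find a score of at least $c-O(\varepsilon)$ whenever score $c$ is attainable in the box. Bisect on $c$, repeat for finitely many rational boxes covering $D$, and rescale $\varepsilon$. □

## 4. LOWER BOUNDS

**The threshold:** We build a model in which a deterministic policy can imitate a coin only by solving an NP-complete problem. Cycle problems were used for a related purpose in [7].

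**Proof of Theorem 1(b):** By continuity, there are rational points $a_1,\dots,a_q\in D$ and positive rational weights $w_j$, summing to one, such that $z=\sum_jw_ja_j$ satisfies

$$F(z)>\max_jF(a_j)+\Delta-\varepsilon/3.$$

All points below lie in the finite-dimensional convex hull of the $a_j$, so the argument covers both settings. Put $W_j=w_{j+1}+\dots+w_q$.

It is NP-complete to decide whether a directed graph on $n$ vertices has a simple cycle through two given vertices $u$ and $v$ [9]. Add a loop at every vertex. Take as states $q-1$ copies of the graph, together with absorbing states $e_1,\dots,e_q$. Set $g=a_j$ on copy $j$ and at $e_j$.

An action is an outgoing arc. It is followed, with two exceptions governed by a small constant $\xi$:

- At $u$ in copy $j$, the process moves to $e_j$ with probability $\xi w_j$.
- At $v$ in copy $j$, it *advances* with probability $\xi W_j$ to $u$ in copy $j+1$, or to $e_q$ if $j=q-1$.

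Under any policy, the chosen arcs in copy $j$ lead from $u$ along a simple path into a simple cycle. The probability of ever advancing from this copy is:

- $W_j/W_{j-1}+O(\xi)$ if the cycle contains both $u$ and $v$;
- $1-O(\xi)$ if it contains $v$ but not $u$;
- $O(\xi)$ if it does not contain $v$.

Start at $u$ in the first copy. The value of $g$ is eventually constant. If the first case holds in every copy, the products telescope, and the expected final value is $z+O(\xi)$. If it holds in no copy, the expected final value is $a_j+O(\xi)$ for some $j$.

The last change of $g$ occurs at expected time $O(n/\xi)$. Indeed, a cycle containing $v$ is left within that expected time, and otherwise an advance can occur only in the first $n$ steps spent in the copy.

To make every chain regular, restart at each step with probability $n^{-2}$. A restart goes to the starting state with probability $1-\xi$, and to a uniformly chosen state otherwise. Then $\Pi_\mu$ is the law of the original process, begun from the restart distribution, at an independent geometric time. Hence $z_\mu$ is within $O(\xi+1/(n\xi))$ of the expected final value.

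Fix $\xi$ small and pad the graph so that $n$ is large. If the required cycle exists, then $\phi^*\ge F(z)-\varepsilon/3$. A policy that uses such a cycle in no copy has score at most $\max_jF(a_j)+\varepsilon/3$. These bounds differ by more than $\Delta-\varepsilon$. So a $(\Delta-\varepsilon)$-optimal policy exhibits the cycle whenever there is one. □

**The exponent:** Fix a CNF formula of bounded clause width with $kn$ variables and $m=n^{O(1)}$ nonempty clauses. Put

$$h=2^{-n},\qquad e=\frac{h^2}{16m}.$$

All estimates are for large $n$.

**Definition 4.** A *network* is a finite acyclic decision process with rational data, a root and a terminal state. Each action carries a payoff $(x,y)\in\mathbb Q^k\times\mathbb Q$. If $(x_\mu,y_\mu)$ is the expected total payoff under $\mu$, the *value* of the network is

$$V(\lambda)=\max_\mu\{\lambda\cdot x_\mu+y_\mu\},\qquad\lambda\in\mathbb R^k.$$

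A function, depending on the formula, is *constructible* if for every fixed $\gamma>0$ one can build, in time $n^{O(1)}$, a network with that value, with payoffs of magnitude $n^{O(1)}$, and with no path longer than $\gamma n+O(1)$.

The proof below uses Lemmas 3 and 4 of the Appendix. The first hides the formula in a paraboloid, and the second bends the paraboloid into a prescribed shape.

**Proof of Theorem 3:** *Local coordinates.* The regular points of index $k$ form an open set. Choose a rational one, $z^\circ$, near which $F$ is analytic. There is a linear map $T:\mathbb R^k\times\mathbb R\to\mathbb R^d$ with algebraic entries such that

$$G(x,y)=F(z^\circ+T(x,y))-F(z^\circ)$$

has $\partial_xG=0$, $\partial_yG=1$ and $\partial_x^2G=I$ at the origin. By the implicit function theorem, near the origin

$$G(x,y)=U(x,y)\,(y+f(x)),\qquad U\ge\tfrac12,\qquad f(x)=\tfrac12|x|^2+O(|x|^3).\tag{2}$$

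Let $f^*$ be the local Legendre transform of $f$. It is analytic, has algebraic Taylor coefficients, and equals $|\lambda|^2/2+O(|\lambda|^3)$.

Fix an integer $N\ge2$ and put $\sigma=2^{-\lceil3n/N\rceil}$, so that $\sigma^N\le h^3$. Expanding to degree $N+1$ and rounding the coefficients gives, on bounded sets,

$$\psi(\lambda):=\sigma^{-2}f^*(\sigma\lambda)=\tfrac12|\lambda|^2+P(\lambda)+O(h^3).$$

Here $P$ has degree at most $N+1$, and its coefficients are rationals of magnitude $O(\sigma)$ with $O(n)$ bits.

*The network.* Take $\Phi$ from Lemma 3 and $\Psi$ from Lemma 4, and put $V=\Phi/2+\Psi$. This function is constructible and has Lipschitz constant at most some fixed $C\ge\sqrt k$. Since $h^3=o(e)$, the two lemmas give:

- if the formula is satisfiable, $V(\lambda)\ge\psi(\lambda)+e/4$ for some $\lambda\in[0,1]^k$;
- otherwise, $V(\lambda)\le\psi(\lambda)-e/4$ whenever $|\lambda|\le2C$.

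Every policy of the network, even a randomized one, satisfies $\lambda\cdot x_\mu+y_\mu\le V(\lambda)$ for all $\lambda$. Hence $|x_\mu|\le C$. Also $|y_\mu|\le n^{O(1)}$, so (2) applies at $(\sigma x_\mu,\sigma^2y_\mu)$. Because $|\nabla f(\sigma x_\mu)|\le2C\sigma$, Legendre duality gives

$$\sigma^2y_\mu+f(\sigma x_\mu)=\sigma^2\max_{|\lambda|\le2C}\{y_\mu+\lambda\cdot x_\mu-\psi(\lambda)\}.$$

If the formula is satisfiable, some deterministic policy thus has $G(\sigma x_\mu,\sigma^2y_\mu)\ge\sigma^2e/8$. Otherwise, every randomized policy has $G(\sigma x_\mu,\sigma^2y_\mu)\le-\sigma^2e/8$.

*The model.* Choose $\gamma$ so that $\alpha^{-\gamma}\le2^{1/N}$. Discard unreachable states, and let $t(i)$ be the length of the longest path from the root to $i$. Insert states with zero payoff on transitions that skip levels. Then a non-terminal state $i$ can be reached only at time $t(i)$.

Make the terminal state absorbing, with $g=z^\circ$. For an action in state $i$ with payoff $(x,y)$, set

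$$g(i,a)=z^\circ+\frac{T(\sigma x,\sigma^2y)}{(1-\alpha)\,\alpha^{t(i)}}.$$

The second term is at most $n^{O(1)}2^{-2n/N}$ in norm, so $g(i,a)$ is interior to $D$.

At each step, follow the network with probability $\alpha$ and restart otherwise. A restart goes to the root with probability $1-\xi$, where now $\xi=\sigma^2h^3$, and to a uniformly chosen state otherwise. All transition probabilities are positive. The delta coefficient is at most $\alpha$, because all rows share the restart mass.

The stationary distribution gives weight $(1-\alpha)\alpha^t$ to the $t$th step after a restart. After rounding each $g(i,a)$ to a rational vector within $\xi$, we therefore have

$$z_\mu=z^\circ+T(\sigma x_\mu,\sigma^2y_\mu)+O(\xi).$$

*The reduction.* Put $\varepsilon=\sigma^2e/16$. Since $F$ is Lipschitz near $z^\circ$ and $\xi=o(\varepsilon)$, the optimal score is at least $F(z^\circ)+\varepsilon$ for a satisfiable formula, and at most $F(z^\circ)-\varepsilon$ otherwise. This holds for both policy classes. Evaluating an $\varepsilon$-optimal policy to within $\varepsilon/3$ thus decides satisfiability. A randomized policy can first be rounded to polynomially many bits. The model has polynomial size, which proves (a).

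Finally, $1/\varepsilon=O(m\,2^{2n(1+3/N)})$. An algorithm as in (b), where we may assume $\delta<k/2$, would decide satisfiability in time

$$n^{O(1)}\,2^{(k-2\delta)(1+3/N)n}.$$

For large $N$, chosen independently of the clause width, this is $O(2^{(k-\delta)n})$. The formula has $kn$ variables, so SETH fails. □

**Proof of Corollary 1:** By Theorems 1(b), 2(a) and 3(a), polynomial time is possible exactly when $\Delta=0$ and $k=0$. In that case the sets $\Lambda_c$ in Lemma 1 are finite and of bounded size. The proof of that lemma shows that they cut out $C_c$. Levels outside the range of $F$ are trivial.

Conversely, suppose that all but finitely many $C_c$ are polyhedra. Every $C_c$ is an intersection of such sets, so $\Delta=0$. A regular point of positive index would have neighbors of positive index on a whole interval of levels. But a smooth piece of the boundary of a polyhedron is flat, so $k=0$. The last assertion follows from (1). □

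## 5. EXAMPLES

Table 1 lists the invariants of several criteria. Here $\rho$ is the average reward, $s=\mathsf E(\tau-r)_+^2$ is the semi-variance below a target $\tau$, and $\mathsf E$ refers to the long-run distribution. All parameters are rational, with $\theta>0$ and $0<\beta<1$.

Denominators and quantities under square roots are assumed positive on $D$, and $\rho>\tau$ on $D$ for the Sortino ratio. In the two rows that maximize over $\tau$, the set $D$ is the simplex of laws on a fixed finite set of at least three rational rewards. In the last row, $x$ is an average expenditure, $D=[0,1]^2$, $0<b<1$ and $\theta\le1$.

| Criterion | $F$ | $\Delta$ | $k$ |
|---|---|---|---|
| Target semi-variance, SMDP [10] | $(z_1-\theta z_2)/z_3$ | 0 | 0 |
| Conditional value at risk | $\max_\tau\{\tau-\mathsf E(\tau-r)_+/\beta\}$ | 0 | 0 |
| Target semi-deviation | $\rho-\theta\sqrt s$ | 0 | 1 |
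| Sortino ratio | $(\rho-\tau)/\sqrt s$ | 0 | 1 |
| Variance [8] | $\rho-\theta(\mathsf Er^2-\rho^2)$ | 0 | 1 |
| Optimized target | $\max_\tau\{\tau-\theta\mathsf E(\tau-r)_+^2\}$ | 0 | 1 |
| Semi-deviations of $q$ products | $\rho-\theta\sum_{j=1}^q\sqrt{s_j}$ | 0 | $q$ |
| Budget overrun | $\rho-\theta(x-b)_+$ | $\theta b(1-b)$ | 0 |

Table 1: Defect and index of some criteria

The first two rows have polyhedral sublevel sets, and the nonzero indices follow by differentiation. For the optimized target, the gradient is the functional $-\theta\mathsf E(\tau-r)_+^2$, and the Hessian is a positive multiple of the square of the functional $\mathsf E(\tau-r)_+$. These two functionals are independent on the simplex when at least two rewards lie below the optimal $\tau$. So $k=1$, however many rewards there are.

In the last row, the largest Jensen gap of $(x-b)_+$ on $[0,1]$ is $b(1-b)$. Mixing the points $(0,0)$ and $(\theta(1-b),1)$ with weights $1-b$ and $b$ attains the stated defect.

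The table shows that a fixed target is not by itself enough for tractability. Replacing the semi-variance of [10] by its square root already makes exact optimization NP-hard.

## 6. CONCLUSIONS

For deterministic stationary policies, the defect of a continuous criterion is its exact approximation threshold, unless P = NP. For Lipschitz semi-algebraic criteria without defect, half the index is the exact accuracy exponent under SETH. Both limits are reached by algorithms that use the model only to solve and evaluate ordinary average-reward problems.

The results have three limitations. The constants depend on the criterion and may be large. The models proving Theorem 1(b) mix in polynomial time, whereas those for Theorem 3 mix at any prescribed fixed rate. For randomized policies and criteria with positive defect, we have matched the lower bound only under the hypotheses of Theorem 4.

## APPENDIX A

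We keep the notation of Section 4. By backward induction, one new state produces the maximum or a convex combination of given network values, plus an affine function. Transforming the payoffs multiplies a value by a positive constant, or substitutes an affine function of $\lambda$ for a scalar argument $t$. A bounded number of layers of these operations, with polynomially many arguments and rational coefficients of polynomial magnitude and bit length, preserves constructibility.

**Lemma 2:** Let $s=s_0\pm c_1\pm\dots\pm c_q$, with independent fair signs and $q=O(n)$. Suppose the data are bounded rationals with $O(n)$ bits, and that $c_i>0$ and $c_i\ge\sum_{j>i}c_j$ for all $i$. Then $t\mapsto\mathsf E(t-s)_+$ is constructible.

**Proof:** For real $a,b$ and $u\ge0$,

$$\tfrac12\max(a+u,b)+\tfrac12\max(a-u,b)=\max\Big(a,\,b,\,\frac{a+b+u}2\Big).$$

Let $Z=\pm c_1\pm\dots\pm c_q$ and $Z'=\pm c_2\pm\dots\pm c_q$. The variable $Z$ is symmetric, and $|Z|$ has the law of $c_1+Z'$. Hence

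$$\mathsf E\max(a+Z,b)=\mathsf E\max(a'+Z'/2,\,b'),\qquad a'=\frac{a+b+c_1}2,\quad b'=\max(a,b).$$

This removes one sign at the cost of two states, and the coefficients of $Z'/2$ again satisfy the hypothesis. Start with $a=t-s_0$ and $b=0$, repeat $q$ times, and take a final maximum.

To shorten the paths, fix an integer $B$. After $B$ repetitions, each new value is the maximum of a bounded number of expressions $wa+(1-w)b+\text{const}$, with $0\le w\le1$. Each such expression is one action. So $B$ repetitions need only one step, and the longest path has length $q/B+O(1)$. □

For $\omega\in\{0,1\}^n$, put $s_\omega=\sum_j\omega_j2^{-j}$ and call $[s_\omega,s_\omega+h]$ the *cell* of $\omega$. A *subcube* is obtained by fixing some of the bits. If $\omega$ is uniform on a subcube, Lemma 2 applies to $s_\omega$, to the midpoint of its cell, and to a random endpoint of its cell.

**Lemma 3:** There is a constructible function $\Phi$, with Lipschitz constant at most $\sqrt k$, such that:

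(i) if the formula is satisfiable, $\Phi(\lambda)\ge|\lambda|^2/2+e$ for some $\lambda\in[0,1]^k$;

(ii) otherwise, $\Phi(\lambda)\le|\lambda|^2/2-e$ for all $\lambda\in\mathbb R^k$.

**Proof:** For a set $A\subseteq\{0,1\}^n$, draw $\omega$ uniformly from $\{0,1\}^n$. Let $s$ be a random endpoint of its cell if $\omega\in A$, and the midpoint otherwise. Put $H_A(t)=\mathsf E(t-s)_+$.

Compare this with $s$ uniform on $[0,1]$, for which the expectation equals $t^2/2$ on $[0,1]$ and is at most $t^2/2$ elsewhere. Only a cell with $t$ in its interior contributes to the difference. If $t=s_\omega+u$, the contribution is $u(h-u)/2$ when $\omega\in A$. Otherwise it is nonpositive, by Jensen's inequality. Consequently:

- $H_A(t)\le t^2/2+h^2/8$, with equality at the midpoints of cells of $A$;
- $H_A(t)\le t^2/2$ unless $t$ is interior to a cell of $A$.

Write $H$ for $H_A$ when $A$ is the whole cube. Split the variables into $k$ blocks of $n$. To a literal in block $j$, true on the half-cube $A$, assign the function

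$$H_A(\lambda_j)+\sum_{i\ne j}H(\lambda_i).$$

It is constructible by Lemma 2, since $A$ and its complement are subcubes. To a clause, assign the maximum over its literals. Let $\Phi$ be the average over the clauses, minus $kh^2/8$, plus $e$. All slopes in each coordinate lie in $[0,1]$, which gives the Lipschitz bound.

Every clause function is at most $|\lambda|^2/2+kh^2/8$. All of them attain this bound at the point whose coordinates are the cell midpoints of a satisfying assignment. This proves (i).

For (ii), take any $\lambda$. Choose an assignment whose $j$th block names the cell with $\lambda_j$ in its interior, whenever there is such a cell. Some clause is false under this assignment, and its function falls short of the bound by at least $h^2/8$. The average falls short by at least $h^2/(8m)=2e$. □

**Lemma 4:** Fix $N$. Let $P$ be a polynomial on $\mathbb R^k$ of degree at most $N+1$, whose coefficients are given rationals with $O(n)$ bits that tend to zero as $n\to\infty$. There is a constructible function $\Psi$, with Lipschitz constant bounded in terms of $k$ and $N$, such that

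$$\Psi(\lambda)=\tfrac14|\lambda|^2+P(\lambda)+O(h^3)\quad\text{on }[0,1]^k,$$

$$\Psi(\lambda)\le\tfrac14|\lambda|^2+P(\lambda)+O(h^3)\quad\text{on every fixed ball.}$$

**Proof:** We first treat a polynomial $p(t)$ in one variable, of degree at most $N+1$ and with bounded coefficients, such that the coefficients of $p''-1$ tend to zero.

Use strings $\omega$ of $3n$ bits, and expand $p''(s_\omega)$ in these bits. Since $\sum_j2^{-j}<1$,

$$p''(s_\omega)=1+\sum_Qc_Q\mathbf 1_Q(\omega),\qquad\sum_Q|c_Q|=o(1).$$

The sum runs over polynomially many subcubes, each fixing at most $N$ bits. Rewrite each negative term using $-\mathbf 1_Q=\mathbf 1_{Q^c}-1$. The complement $Q^c$ is a disjoint union of at most $N$ subcubes, and the constant term stays positive. So $p''(s_\omega)$ is a nonnegative combination of polynomially many subcube indicators.

By Lemma 2, the function

$$p(0)+p'(0)t+h^3\sum_\omega p''(s_\omega)(t-s_\omega)_+$$

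is therefore constructible, and its slopes are bounded. For bounded $t$, it is a Riemann approximation, with error $O(h^3)$, to

$$p(0)+p'(0)t+\int_0^1p''(s)(t-s)_+\,ds.$$

This last function equals $p$ on $[0,1]$ and follows the tangent lines at $0$ and $1$ outside. On any fixed interval containing $[0,1]$, the polynomial $p$ is convex for large $n$, so these tangents lie below it. This gives both estimates in one variable.

For the general case, let $\mathscr L$ be the set of nonzero linear forms on $\mathbb R^k$ with integer coefficients in $[-N-1,N+1]$. By symmetry, $\sum_{\ell\in\mathscr L}\ell^2$ is a positive rational multiple of $|\lambda|^2$.

For $1\le j\le N+1$, the powers $\ell^j$ span the homogeneous polynomials of degree $j$. Indeed, a linear functional that annihilates them defines a polynomial of degree $j$ in the coefficients of $\ell$. That polynomial vanishes on the whole grid, hence identically, so the functional is zero.

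A fixed rational linear map therefore writes

$$\tfrac14|\lambda|^2+P(\lambda)=\sum_{\ell\in\mathscr L}p_\ell(\ell(\lambda)),$$

where each $p_\ell(t)$ tends coefficientwise to a fixed positive multiple of $t^2$. Map the interval $\ell([0,1]^k)$ affinely onto $[0,1]$, and rescale $p_\ell$ by a positive constant so that the one-variable case applies. Undoing these changes and adding the resulting functions gives $\Psi$. □
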